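# A Short Proof of Uniform Inference for Double Machine Learning with Mismeasured Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Song (2026) prove that CORE-DML, their estimator of a treatment coefficient with repeatedly mismeasured high-dimensional controls, is uniformly asymptotically linear, has a consistent variance estimator and gives uniformly valid confidence intervals. We give a simpler proof of the whole theorem. The score, its Jacobian and the influence function are bilinear forms in one corrected Gram matrix. The cross-fitted vectors can therefore be rescaled to unit length, after which a single second-moment bound controls the numerator, the denominator and the standard error. The proof needs no perturbation lemma for the score, no oracle Jacobian and no restriction to events on which the first stages are accurate. It uses only fourth moments and one product rate, and it allows the number of measurements to grow.

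## 1 Introduction

Regression adjustment with noisy controls leaves some confounding in place, however large the sample. When each unit is measured several times, the differences among its measurements reveal the covariance of the noise. Kim and Song (2026), henceforth KS, use these differences to correct the score of double machine learning (DML) unit by unit. Their main result, Theorem 5.3, shows that the resulting CORE-DML procedure gives uniformly valid inference for any cross-fitted linear first stages with suitable prediction rates. This paper gives a simpler proof of that theorem.

The proof in KS follows the general DML scheme of Chernozhukov et al. (2018). It rewrites the score as an average over pairs of measurements and bounds the distance of the fitted score and the fitted Jacobian from their oracle values. It then treats the numerator, the denominator and the variance estimator in turn, by conditional probability inequalities on events where the first stages are accurate.

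Linear first stages permit a more direct route. Let $S_i$ be unit $i$'s corrected Gram matrix of the outcome, the treatment, a constant and the controls. For coefficient vectors $u,v$ and their cross-fitted estimates $\hat u,\hat v$,

$$
\text{score}=\hat u'S_i\hat v,\qquad
\text{Jacobian}=\hat v'S_i\hat v,\qquad
\text{influence function}\ \propto\ u'(S_i-\mathbb ES_i)v .
\tag{1.1}
$$

Every sampling error in the problem then has the form $a'(S_i-\mathbb ES_i)b$, with $a$ and $b$ determined by the training sample. The lengths of $a$ and $b$ factor out, and what remains has bounded variance however poor the first stages are. Hence one inequality, which involves no rates, handles all the sampling errors.

The approach has two benefits. First, it replaces most of the intermediate results in KS by one identity and one lemma; Section 4.3 gives the comparison. Second, it isolates the few properties of the measurements that matter. The known-covariance corollary of KS and the case of a growing number of measurements, which they list as future work, follow from the same proof.

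**Related literature.** The model, the estimator and the theorem are due to KS. Their score builds on Robinson (1988), Nakamura (1990) and Belloni, Chernozhukov and Kaul (2017). Corrected Gram matrices are classical (Fuller, 1987) and underlie the corrected Lasso of Loh and Wainwright (2012); KS use them for their first stages and for corrected least squares. Song and Hong (2026) apply a related correction to DML with a fixed number of latent covariates.

The individual tools used below are also known. Computing a held-out variance given the training sample is the basic step of cross-fitting (Chernozhukov et al., 2018; Kennedy, 2022, Sec. 4.2). Bilinear remainders in a Gram matrix are familiar from series and Lasso estimators of functionals (Newey and Robins, 2018; Bradic et al., 2019). We take from Chernozhukov et al. (2018) the device of proving uniformity along sequences of distributions. Consistency of a standard error through the reverse triangle inequality appears, for example, in Chernozhukov and Shi (2026). The link between the limit of a sum and that of its sum of squares goes back to Raikov (1938); see Giné (1980). Our contribution is the reduction of the whole theorem, through (1.1), to Lemma 4.4.

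The nearest argument, and the only earlier proof of the theorem that we know, is Appendix D.1 of KS. Citing a general DML theorem does not replace it. As KS observe, the theorems of Chernozhukov et al. (2018) require more than four moments of an approximation error. The theorem of Chernozhukov, Newey and Singh (2023) assumes a bounded Riesz representer and a bounded conditional variance.

As in Theorem 5.3 of KS, the first-stage rates are hypotheses; we do not revisit their verification for the corrected Lasso. Section 2 describes the model and the estimator, and Section 3 derives (1.1). Section 4 states the results and compares the two proofs, and Section 5 concludes. Section 3 and Appendices A.1–A.2 together form the complete proof. The only limit theorems they quote are Lévy's continuity theorem and Slutsky's lemma.

## 2 Model and Estimator

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|G\|_{P,q}=(\mathbb E_P|G|^q)^{1/q}$, with any fitted coefficients in $G$ held fixed. For an array $A=(A_1,\dots,A_n)$, let $\mathbb P_nA_i=n^{-1}\sum_iA_i$ and define two norms,

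$$
\|A\|_n:=(\mathbb P_nA_i^2)^{1/2},\qquad
\|A\|_*:=\sqrt n\,|\mathbb P_nA_i|+\|A\|_n .
$$

The first term of $\|A\|_*$ measures the effect of an error $A$ on the estimate, and the second its effect on the standard error. The dimension $p$ may depend on $n$ in any way. Constants $c$ and $C$ are free of $n$, $p$ and $P$, and in the proofs their values may vary.

### 2.1 Partially linear model

The units are i.i.d., and all variables are square integrable. The outcome $Y_i$, the treatment $D_i$ and the latent controls $X_i\in\mathbb R^p$ satisfy

$$
\begin{aligned}
Y_i&=\theta_0D_i+f_0(X_i)+U_i, & \mathbb E[U_i\mid D_i,X_i]&=0,\\
D_i&=g_0(X_i)+V_i, & \mathbb E[V_i\mid X_i]&=0 .
\end{aligned}
\tag{2.1}
$$

Following KS, we normalize $\mathbb EX_i=0$. Put $\Sigma_X=\mathbb E[X_iX_i']$, $J_0=\mathbb EV_i^2$, $\mu_{Y0}=\mathbb EY_i$ and $\mu_{D0}=\mathbb ED_i$. The nuisance functions have linear approximations

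$$
f_0(X_i)-\mathbb Ef_0(X_i)=X_i'\beta_0+r_{f,i},\qquad
g_0(X_i)-\mathbb Eg_0(X_i)=X_i'\gamma_0+r_{g,i}.
\tag{2.2}
$$

With $\pi_0=\beta_0+\theta_0\gamma_0$ and $r_{\pi,i}=r_{f,i}+\theta_0r_{g,i}$, the reduced forms are

$$
Y_i-\mu_{Y0}=X_i'\pi_0+r_{\pi,i}+U_i+\theta_0V_i,\qquad
D_i-\mu_{D0}=X_i'\gamma_0+r_{g,i}+V_i .
\tag{2.3}
$$

### 2.2 Repeated measurements

In place of $X_i$, the data contain $W_{ik}=X_i+\nu_{ik}$ for $k=1,\dots,K$, where $K\ge2$.

**Assumption 2.1 (Measurement errors).** $\mathbb E[\nu_{ik}\mid X_i,U_i,V_i]=0$ for every $k$, and $\mathbb E[\nu_{ik}\nu_{ih}']=0$ whenever $k\ne h$.

Let $Z_i=K^{-1}\sum_kW_{ik}$ be the proxy, $\xi_i=Z_i-X_i$ its error and $\Omega_0=\mathbb E[\xi_i\xi_i']$. The covariance contribution of unit $i$ is

$$
\Omega_i=\frac1{K(K-1)}\sum_{k=1}^K(W_{ik}-Z_i)(W_{ik}-Z_i)' .
\tag{2.4}
$$

### 2.3 The CORE-DML procedure

Split the units into a fixed number of folds $I_1,\dots,I_L$, and let $\ell(i)$ be the fold of unit $i$. The partition and any auxiliary randomness are drawn independently of the data. Let $\mathcal T_\ell$ be the $\sigma$-field generated by these draws and by the units outside $I_\ell$.

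The first stages of fold $\ell$ are $\mathcal T_\ell$-measurable slopes $\hat\pi_\ell,\hat\gamma_\ell$ and intercepts $\hat\mu_{Y,\ell},\hat\mu_{D,\ell}$. KS use balanced folds and training-mean intercepts, which is a special case. For $i\in I_\ell$, set

$$
\begin{aligned}
\tilde Y_i&=Y_i-\hat\mu_{Y,\ell}-Z_i'\hat\pi_\ell, &
N_i&=\tilde Y_i\tilde D_i-\hat\pi_\ell'\Omega_i\hat\gamma_\ell,\\
\tilde D_i&=D_i-\hat\mu_{D,\ell}-Z_i'\hat\gamma_\ell, &
Q_i&=\tilde D_i^2-\hat\gamma_\ell'\Omega_i\hat\gamma_\ell .
\end{aligned}
\tag{2.5}
$$

**Definition 2.2 (CORE-DML).** With $\hat\psi_i(\theta)=N_i-\theta Q_i$ and $\hat J=\mathbb P_nQ_i$, the procedure returns

$$
\hat\theta=\frac{\mathbb P_nN_i}{\hat J},\qquad
\hat\sigma=\frac{\|\hat\psi(\hat\theta)\|_n}{|\hat J|},\qquad
\hat C_{1-\alpha}=\Bigl[\hat\theta\pm z_{1-\alpha/2}\frac{\hat\sigma}{\sqrt n}\Bigr],
$$

where $z_{1-\alpha/2}$ is the standard normal quantile. If $\hat J=0$, it sets $\hat\theta=\hat\sigma=0$.

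The influence function in KS is

$$
\varphi_i=J_0^{-1}\bigl\{\psi_i-\mathbb E\psi_i-\beta_0'(\Omega_i-\Omega_0)\gamma_0\bigr\},
\tag{2.6}
$$

where

$$
\psi_i=\{Y_i-\mu_{Y0}-\theta_0(D_i-\mu_{D0})-Z_i'\beta_0\}\{D_i-\mu_{D0}-Z_i'\gamma_0\}-\beta_0'\Omega_0\gamma_0 .
$$

## 3 The Score as a Bilinear Form

### 3.1 The corrected Gram matrix

Stack the variables of a unit, once with the proxy and once with the latent controls:

$$
R_i=(Y_i-\mu_{Y0},\,D_i-\mu_{D0},\,1,\,Z_i')',\qquad
R_i^\circ=(Y_i-\mu_{Y0},\,D_i-\mu_{D0},\,1,\,X_i')' .
$$

Define

$$
S_i=R_iR_i'-\operatorname{diag}(0,0,0,\Omega_i),\qquad
\Gamma=\mathbb E[R_i^\circ R_i^{\circ\prime}],\qquad
\dot S_i=S_i-\Gamma .
$$

The residuals are linear combinations of $R_i$, with coefficient vectors

$$
\begin{aligned}
v&=(0,1,0,-\gamma_0')', &
\hat v_\ell&=(0,1,\mu_{D0}-\hat\mu_{D,\ell},-\hat\gamma_\ell')',\\
u&=(1,-\theta_0,0,-\beta_0')', &
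\hat u_\ell&=(1,0,\mu_{Y0}-\hat\mu_{Y,\ell},-\hat\pi_\ell')'-\theta_0\hat v_\ell .
\end{aligned}
$$

**Proposition 3.1 (Bilinear representation).** *Under (2.1) and Assumption 2.1, $\mathbb ES_i=\Gamma$ and, for $i\in I_\ell$,*

$$
\hat\psi_i(\theta_0)=\hat u_\ell'S_i\hat v_\ell,\qquad
Q_i=\hat v_\ell'S_i\hat v_\ell,\qquad
J_0\varphi_i=u'\dot S_iv .
\tag{3.1}
$$

*Proof.* We have $K(K-1)\Omega_i=\sum_k\nu_{ik}\nu_{ik}'-K\xi_i\xi_i'$, and Assumption 2.1 gives $\sum_k\mathbb E[\nu_{ik}\nu_{ik}']=K^2\Omega_0$. Thus that assumption implies

$$
\mathbb E[\xi_i\mid X_i,U_i,V_i]=0,\qquad \mathbb E\Omega_i=\Omega_0 .
\tag{3.2}
$$

Now $R_i=R_i^\circ+(0,0,0,\xi_i')'$, and $R_i^\circ$ is a function of $(X_i,U_i,V_i)$. By (3.2), the cross terms in $\mathbb E[R_iR_i']$ vanish and $\mathbb E\Omega_i$ cancels $\mathbb E[\xi_i\xi_i']$, so $\mathbb ES_i=\Gamma$.

The first two identities in (3.1) restate (2.5). By (2.6) and (3.2), $J_0\varphi_i$ has mean zero and differs from $u'S_iv$ by a constant, which gives the third. ∎

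### 3.2 Two exact expansions

Let $e_i=\hat\psi_i(\theta_0)-J_0\varphi_i$. Substituting $S_i=\dot S_i+\Gamma$ in (3.1) gives, for $i\in I_\ell$,

$$
e_i=(\hat u_\ell-u)'\dot S_i\hat v_\ell+u'\dot S_i(\hat v_\ell-v)+\hat u_\ell'\Gamma\hat v_\ell,
\tag{3.3}
$$

$$
Q_i-J_0=\hat v_\ell'\dot S_i\hat v_\ell+(\hat v_\ell'\Gamma\hat v_\ell-J_0).
\tag{3.4}
$$

The three terms in $\dot S_i$ are sampling errors of the same form. The two terms in $\Gamma$ are constant within a fold and, given the fitted coefficients, involve only latent moments.

## 4 Asymptotic Theory

### 4.1 Data-generating processes and first-stage rates

Take deterministic sequences $\rho_{\pi,n},\rho_{g,n}\to0$, and set $\rho_{\beta,n}=\rho_{\pi,n}+|\theta_0|\rho_{g,n}$.

**Assumption 4.1 (Data-generating processes).** There are constants $c,C,\varpi>0$ for which the following hold for every $n$ and every $P$ in the class $\mathcal P_n$.

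1. *Structural model.* Equations (2.1)–(2.2) hold, with $|\theta_0|+\|\pi_0\|+\|\gamma_0\|\le C$ and $c\le J_0\le C$.
2. *Measurements.* Assumption 2.1 holds.
3. *Moments.* For every unit vector $a$ and every $k$, the variables $U_i$, $V_i$, $r_{\pi,i}$, $r_{g,i}$, $a'X_i$ and $a'\nu_{ik}$ have $\|\cdot\|_{P,4}$ norm at most $C$.
4. *Design.* $\lambda_{\min}(\Sigma_X)\ge c$.
5. *Influence function.* $c\le\sigma^2(P):=\mathbb E\varphi_i^2\le C$ and $\mathbb E|\varphi_i/\sigma(P)|^{2+\varpi}\le C$.
6. *Rates.* $\|r_{\pi,i}\|_{P,2}\le C\rho_{\pi,n}$, $\|r_{g,i}\|_{P,2}\le C\rho_{g,n}$ and $\sup_{P\in\mathcal P_n}\sqrt n\,\rho_{\beta,n}\rho_{g,n}\to0$.

**Assumption 4.2 (First-stage rates).** For each fold, uniformly in $P\in\mathcal P_n$,

$$
\begin{aligned}
\|\hat\mu_{Y,\ell}-\mu_{Y0}+X_i'(\hat\pi_\ell-\pi_0)\|_{P,2}&=O_P(\rho_{\pi,n}),\\
\|\hat\mu_{D,\ell}-\mu_{D0}+X_i'(\hat\gamma_\ell-\gamma_0)\|_{P,2}&=O_P(\rho_{g,n}).
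\end{aligned}
$$

Assumption 4.2 is Assumption 5.2 of KS, and Assumption 4.1 follows from their Assumption 5.1. Our conditions 1, 2, 4 and 5 are contained in their conditions (1), (3), (5) and (6). Our condition 3 follows from their (2) and (4), because a sub-Gaussian bound implies a fourth-moment bound. Our condition 6 follows from their (2) and (7); it keeps only the last of the four terms in their product rate. The next theorem therefore contains their Theorem 5.3.

### 4.2 Uniform inference

**Theorem 4.3 (Uniform inference for CORE-DML).** *Under Assumptions 4.1 and 4.2, the following statements hold uniformly in $P\in\mathcal P_n$.*

(i) *Asymptotic linearity:* $\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_{i=1}^n\varphi_i+o_P(1)$.

(ii) *Variance consistency:* $\hat\sigma^2-\sigma^2(P)=o_P(1)$.

(iii) *Coverage: for each $\alpha\in(0,1)$,*

$$
\sup_{P\in\mathcal P_n}\bigl|\Pr\nolimits_P\{\theta_0\in\hat C_{1-\alpha}\}-(1-\alpha)\bigr|\to0 .
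$$

The proof (Appendix A.2) uses cross-fitting only through the following lemma.

**Lemma 4.4 (Cross-fitted bilinear forms).** *Let conditions 1–3 of Assumption 4.1 hold, and let $a_\ell,b_\ell\in\mathbb R^{p+3}$ be any $\mathcal T_\ell$-measurable vectors. Then the array $A_i=a_{\ell(i)}'\dot S_ib_{\ell(i)}$ satisfies*

$$
\|A\|_*\le\Lambda\,\max_\ell\|a_\ell\|\,\|b_\ell\|
$$

*for a random variable $\Lambda\ge0$ with $\mathbb E\Lambda\le C$. The variable $\Lambda$ may depend on the vectors, but $C$ does not.*

Applied to (3.3) and (3.4), with the Cauchy–Schwarz inequality for the terms in $\Gamma$, the lemma gives $\|e\|_*=o_P(1)$ and $\|Q-J_0\|_*=o_P(\sqrt n)$. The first term of the norm then yields part (i), and the second yields part (ii).

### 4.3 Comparison with the original proof

Table 1 sets the two arguments side by side. They share the unbiasedness of $\Omega_i$, the product form of the bias, Hölder's inequality and the independence of held-out units. The main saving is in the third, fourth and fifth rows and comes from bilinearity. The saving in the last row uses only standard devices.

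**Table 1.** Ingredients of the two proofs.

| Task | KS | This paper |
|---|---|---|
| Relating the score to $\varphi_i$ | Shift, centering and cross-measurement results (Proposition 3.1, Lemma 3.2, Proposition 3.4) | $\mathbb ES_i=\Gamma$ |
| Bias | Two four-term formulas (Lemma D.2) and a separate drift $\mathbb E[r_{f,i}r_{g,i}]$ | Two inner products, (A.4) |
| Perturbation of the score and the Jacobian | Two conditional $L^2$ rates (Lemma D.3) | One bound at fixed unit vectors, (A.2) |
| Oracle Jacobian | Comparison with $Q_i$ and a law of large numbers | Not used |
| Sampling error | Separate conditional Chebyshev and Markov arguments for the numerator, denominator and variance, on events where the rates hold | Lemma 4.4 |
| Limit theory | Truncation, a uniform central limit theorem (Lemma D.4) and two-sided coverage bounds | One characteristic function and Slutsky's lemma |

### 4.4 Other covariance contributions

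Because the proof does not pass through pairs of measurements, it applies unchanged to other corrections.

**Corollary 4.5 (General corrections).** *Let each i.i.d. unit carry a proxy $Z_i=X_i+\xi_i$ and a symmetric matrix $\Omega_i$, used in (2.5) and (2.6) with $\Omega_0=\mathbb E[\xi_i\xi_i']$. In Assumption 4.1, replace condition 2 and the bound on $a'\nu_{ik}$ by (3.2) and*

$$
\|a'\xi_i\|_{P,4}+\|a'\Omega_ib\|_{P,2}\le C\qquad\text{for all unit }a,b\in\mathbb R^p .
\tag{4.1}
$$

*Then Theorem 4.3 remains true. In particular, under Assumptions 4.1 and 4.2, with $\varphi_i$ formed from the matrix $\Omega_i$ actually used, it holds*

(a) *for any sequence $K=K_n\ge2$;*

(b) *with the known covariance $\Omega_0$ in place of (2.4);*

(c) *with the diagonal part of (2.4), if $\Omega_0$ is diagonal.*

Case (b) is the known-covariance corollary of KS.

## 5 Conclusion

With linear first stages, the score, the Jacobian and the influence function of CORE-DML are bilinear forms in one random matrix. Rescaling the fitted vectors separates their accuracy from the sampling error of that matrix, and one second-moment bound then serves for both the estimate and its standard error. The argument relies on linearity in the controls and on the product rate. It does not address nonlinear first stages or inference when that rate fails.

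## Appendix A Proofs for Section 4

### A.1 Proof of Lemma 4.4

*Fixed vectors.* For unit $a,b\in\mathbb R^p$, condition 3 and the inequalities of Minkowski and Hölder give $\|a'\xi_i\|_{P,4}\le C$ and

$$
\|a'\Omega_ib\|_{P,2}\le\frac1{K(K-1)}\sum_{k=1}^K\|a'(\nu_{ik}-\xi_i)\|_{P,4}\,\|b'(\nu_{ik}-\xi_i)\|_{P,4}\le\frac{C}{K-1}.
\tag{A.1}
$$

Thus (4.1) holds. Together with (2.3) and conditions 1 and 3, it gives $\|a'R_i\|_{P,4}\le C$ for unit $a\in\mathbb R^{p+3}$. Since $\dot S_i=S_i-\mathbb ES_i$, for unit $a,b\in\mathbb R^{p+3}$,

$$
\|a'\dot S_ib\|_{P,2}\le\|a'S_ib\|_{P,2}\le\|a'R_i\|_{P,4}\|b'R_i\|_{P,4}+C\le C_1,
\tag{A.2}
$$

where $C_1$ is a constant.

*Fitted vectors.* Let $\bar a_\ell=a_\ell/\|a_\ell\|$ and $\bar b_\ell=b_\ell/\|b_\ell\|$, with $0/0=0$, and put

$$
B_i^\ell=\mathbf 1\{i\in I_\ell\}\,\bar a_\ell'\dot S_i\bar b_\ell .
$$

Then $A=\sum_\ell\|a_\ell\|\|b_\ell\|B^\ell$, so the stated inequality holds with $\Lambda=\sum_\ell\|B^\ell\|_*$. Given $\mathcal T_\ell$, the variables $B_1^\ell,\dots,B_n^\ell$ are independent and centered, with second moments at most $C_1^2$ by (A.2). Hence

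$$
\mathbb E\bigl[n(\mathbb P_nB_i^\ell)^2\bigr]=\mathbb E\|B^\ell\|_n^2\le C_1^2,
$$

and $\mathbb E\Lambda\le2LC_1$. ∎

### A.2 Proof of Theorem 4.3

Each claim says that a supremum over $\mathcal P_n$ tends to zero. Since $P_n\in\mathcal P_n$ can be chosen to attain any such supremum up to $1/n$, it suffices to prove the claims along an arbitrary sequence $P_n\in\mathcal P_n$. Fix one, and write $\sigma$, $\rho_\beta$ and $\rho_g$ for $\sigma(P_n)$, $\rho_{\beta,n}$ and $\rho_{g,n}$.

*First stages.* The first two coordinates of $u-\hat u_\ell$ and of $v-\hat v_\ell$ vanish. Therefore

$$
\delta_\beta=R_i^{\circ\prime}(u-\hat u_\ell),\qquad
\delta_g=R_i^{\circ\prime}(v-\hat v_\ell)
$$

are affine functions of $X_i$. By Assumption 4.2, $\|\delta_\beta\|_{P,2}=O_P(\rho_\beta)$ and $\|\delta_g\|_{P,2}=O_P(\rho_g)$. As $\|m+X_i'b\|_{P,2}^2\ge m^2+c\|b\|^2$ for all $m$ and $b$ by condition 4,

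$$
\|\hat u_\ell-u\|=O_P(\rho_\beta),\qquad\|\hat v_\ell-v\|=O_P(\rho_g).
\tag{A.3}
$$

By (2.3), the latent residuals are

$$
R_i^{\circ\prime}\hat u_\ell=U_i+(r_{f,i}-\delta_\beta),\qquad
R_i^{\circ\prime}\hat v_\ell=V_i+(r_{g,i}-\delta_g).
$$

The terms in parentheses are functions of $X_i$. Their $L^2(P)$ norms are $O_P(\rho_\beta)$ and $O_P(\rho_g)$, by condition 6 and $r_{f,i}=r_{\pi,i}-\theta_0r_{g,i}$. By (2.1), $U_i$ and $V_i$ are orthogonal to each other and to every square-integrable function of $X_i$. With the fitted coefficients held fixed, the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
\hat u_\ell'\Gamma\hat v_\ell&=\mathbb E[(r_{f,i}-\delta_\beta)(r_{g,i}-\delta_g)]=O_P(\rho_\beta\rho_g),\\
\hat v_\ell'\Gamma\hat v_\ell-J_0&=\mathbb E[(r_{g,i}-\delta_g)^2]=O_P(\rho_g^2).
\end{aligned}
\tag{A.4}
$$

*Remainders.* In (3.3) and (3.4), bound the terms in $\dot S_i$ by Lemma 4.4, using (A.3), $\|u\|+\|v\|\le C$ and $\Lambda=O_P(1)$. Bound the terms in $\Gamma$ by (A.4) and $\|A\|_*\le2\sqrt n\max_i|A_i|$. By condition 6,

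$$
\begin{aligned}
\|e\|_*&=O_P\bigl(\rho_\beta+\rho_g+\sqrt n\,\rho_\beta\rho_g\bigr)=o_P(1),\\
\|Q-J_0\|_*&=O_P\bigl(1+\sqrt n\,\rho_g^2\bigr)=o_P(\sqrt n).
\end{aligned}
\tag{A.5}
$$

*Leading term.* Let $G_i=\varphi_i/\sigma$, which has mean zero and variance one. We may assume $\varpi\le1$. For fixed real $s$ and $t$,

$$
\bigl|\exp\{\mathrm i(sx+tx^2)\}-1-\mathrm isx-(\mathrm it-s^2/2)x^2\bigr|\le C_{s,t}|x|^{2+\varpi},
$$

by Taylor's theorem when $|x|\le1$ and by the triangle inequality when $|x|>1$. Take $x=G_i/\sqrt n$. By condition 5, the characteristic function of $(\sqrt n\,\mathbb P_nG_i,\ \mathbb P_nG_i^2)$ at $(s,t)$ equals

$$
\Bigl\{1+\frac{\mathrm it-s^2/2}{n}+O(n^{-1-\varpi/2})\Bigr\}^n\longrightarrow\exp(\mathrm it-s^2/2).
$$

By Lévy's continuity theorem and the boundedness of $\sigma$,

$$
\sqrt n\,\mathbb P_n\varphi_i/\sigma\rightsquigarrow N(0,1),\qquad
\|\varphi\|_n=\sigma+o_P(1).
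\tag{A.6}
$$

*Conclusions.* The second line of (A.5) gives $\hat J=J_0+o_P(1)$ and $\|Q\|_n=o_P(\sqrt n)$. In particular, $\hat J\ge c/2$ with probability tending to one. On that event, Definition 2.2 reads

$$
\sqrt n(\hat\theta-\theta_0)=\frac{\sqrt n\,\mathbb P_n(J_0\varphi_i+e_i)}{\hat J},\qquad
\hat\sigma=\frac{\|J_0\varphi+e-(\hat\theta-\theta_0)Q\|_n}{\hat J}.
$$

Since $\sqrt n\,\mathbb P_ne_i=o_P(1)$ and $\sqrt n\,\mathbb P_n\varphi_i=O_P(1)$, the first identity gives (i) and $\hat\theta-\theta_0=O_P(n^{-1/2})$. The second then gives

$$
\bigl|\hat J\hat\sigma-J_0\|\varphi\|_n\bigr|\le\|e\|_n+|\hat\theta-\theta_0|\,\|Q\|_n=o_P(1).
$$

Hence $\hat\sigma=\sigma+o_P(1)$ by (A.6), which gives (ii). Finally, $\sigma^2\ge c$, so (i), (ii), (A.6) and Slutsky's lemma imply $\sqrt n(\hat\theta-\theta_0)/\hat\sigma\rightsquigarrow N(0,1)$. This proves (iii). ∎

### A.3 Proof of Corollary 4.5

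The individual measurements were used only to derive (3.2), in the proof of Proposition 3.1, and (4.1), in Appendix A.1. This proves the general statement, and it remains to check these two properties in each case.

In case (a), (3.2) holds for every $K$, and the constants in Appendix A.1 do not depend on $K$. In cases (b) and (c), (3.2) and the bound on $a'\xi_i$ are immediate. For (b), $|a'\Omega_0b|\le\|a'\xi_i\|_{P,2}\|b'\xi_i\|_{P,2}\le C$. For (c), applying (A.1) to the coordinate vectors gives $\|a'\operatorname{diag}(\Omega_i)b\|_{P,2}\le C\sum_j|a_jb_j|\le C$. ∎
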